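# The Best Prior for Thompson Sampling in Adversarial Bit Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Thompson sampling predicts an adversarial bit sequence, its prior is a free parameter. We ask how small the worst-case regret can be made by choosing it. Suppose that a false positive costs $q$ and a false negative costs $1-q$. For every large horizon $T$, the best prior has regret $0.588\ldots\times\sqrt{q(1-q)T}$, which is $1.47\ldots$ times the minimax regret. A two-point prior, which turns Thompson sampling into exponential weights, is within $0.1\%$ of the best prior. Nevertheless, a four-point prior has a strictly smaller constant.

If the likelihood may also be tempered, the optimal constant is exactly $1/2$, still above the minimax constant $0.398\ldots$. If the prior may not depend on $T$, the constant is at least $0.748$, while the uniform prior achieves $0.798$.

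## 1 Introduction

Predicting an arbitrary bit sequence is one of the few online learning problems whose minimax regret is known exactly. Cover [1] showed that the optimal learner makes about $\sqrt{T/2\pi}$ more mistakes than the better constant prediction. An algorithm for this problem can therefore be judged by its leading constant.

Thompson sampling [2] keeps a posterior on the bias of a coin, draws a bias from it, and predicts as if the draw were the truth. Lewi, Kaplan and Mansour [3] ran it on adversarial sequences, starting from the uniform prior. They used a swapping lemma to find its worst sequences, and bounded its regret by $O(\sqrt{q(1-q)T})$ when the two kinds of error cost $q$ and $1-q$.

In this setting no coin generates the data, so nothing singles out the uniform prior. We may use any prior, and tune it to $q$ and $T$. This gives an infinite-dimensional family of algorithms that includes exponential weights. Does it include an asymptotically minimax algorithm? If not, how good is its best member?

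We show that no prior is minimax, and we find the best constant to three decimal places. For every fixed $q\in(0,1)$, the asymptotic worst-case regret, in units of $\sqrt{q(1-q)T}$, is as follows.

| Learner | Constant |
|---|---|
| Minimax learner [1] | $1/\sqrt{2\pi}=0.398\ldots$ |
| Best prior and temperature (Theorem 11) | exactly $1/2$ |
| Best prior (Theorems 8 and 9) | strictly between $0.5882$ and $\sqrt{(\ln2)/2}=0.58870\ldots$ |
| Best prior independent of $T$ (Theorem 10) | between $0.748$ and $\sqrt{2/\pi}=0.797\ldots$ |

The number $\sqrt{(\ln 2)/2}$ is the constant of optimally tuned exponential weights. Thus some prior beats exponential weights, but none beats it by $0.1\%$. We do not determine the last two constants exactly.

The lower bounds come from studying the slope of the posterior log-odds, which acts as a learning rate. For every prior and temperature, the learning rate at a given level of confidence can only decrease with time. This alone gives the constant $1/2$. To improve on exponential weights, a learner needs a higher learning rate when it is confident than when it is undecided. We show that an untempered posterior can have this property only while its learning rate is falling. The rate must then have been higher earlier, and the adversary can exploit that.

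### 1.1 Other related work

The closest lower bound is by Gravin, Peres and Sivan [4]. They showed that the classical bound for exponential weights (see [5]) is tight, and gave bounds for time-varying learning rates. Their adversary, like that of [3], first oscillates and then moves in one direction. Our adversary in Section 5 has the same shape. Their algorithms respond logistically to the loss difference, or mix such responses, whereas a general prior also changes the shape of the response.

Adversarial bounds of the optimal order are known for Gaussian priors [6] and Dirichlet posteriors [7]. The effect of the prior has been studied in stochastic bandits [8, 9]. Sellke and Valiant [10] proved that Thompson sampling is 2-competitive for mistakes in a Bayesian setting. A different algorithm with the same name samples the remainder of the sequence rather than a parameter. That version can be minimax [11, 12], and our lower bounds separate the two.

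Without knowledge of the horizon, the optimal constant for two experts is $0.653\ldots$ [13]. Continuous limits of prediction games appear there and in [14]. The clipped linear rule of Section 6 is classical [15, 16].

## 2 Model

Fix $q\in(0,1)$ and a sequence $\Gamma=(\gamma_1,\dots,\gamma_T)\in\{0,1\}^T$. After seeing $t$ bits, the learner predicts $1$ with probability $P_t$. Its expected loss is $qP_t$ if $\gamma_{t+1}=0$ and $(1-q)(1-P_t)$ if $\gamma_{t+1}=1$.

Let $O_t$ and $Z_t$ count the ones and zeros among the first $t$ bits. The regret is the total expected loss minus $\min\{qZ_T,(1-q)O_T\}$. With $x_t=O_t-qt$ and $\Delta_t=\gamma_{t+1}-q$, this is

$$
\mathrm{Regret}(\Gamma)=\max\{x_T,0\}-\sum_{t<T}P_t\Delta_t=\frac{|x_T|}2+\sum_{t<T}\Big(\frac12-P_t\Big)\Delta_t. \tag{1}
$$

Appending a one when $x_T\ge0$, or a zero when $x_T<0$, does not decrease (1). Hence the worst-case regret of a fixed learner is nondecreasing in $T$.

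Cover's argument applies to every $q$. Let $V_t(x)=\mathbb E[\max\{x_T,0\}\mid x_t=x]$ under independent $\mathrm{Ber}(q)$ bits. On such bits every learner has expected regret $V_0(0)\sim\sqrt{q(1-q)T/2\pi}$. The rule $P_t=V_{t+1}(x_t+1-q)-V_{t+1}(x_t-q)$ has exactly this regret on every sequence.

### 2.1 Notations

We write $\sigma^2=q(1-q)$, $w=\sigma\sqrt T$ and $p(y)=1/(1+e^y)$. Asymptotics are for $T\to\infty$ with $q$ fixed. We often use the identity

$$
\Delta_t^2=\sigma^2+(1-2q)\Delta_t. \tag{2}
$$

The *median sequence* of a learner has $\gamma_{t+1}=1$ if and only if $P_t<1/2$. On this sequence, every term of the last sum in (1) is nonnegative. So if the worst-case regret at horizon $T$ is $R$, the median sequence satisfies

$$
\max_{t\le T}|x_t|\le2R,\qquad \sum_{t<T}\Big|P_t-\frac12\Big|\le \frac{R}{\min\{q,1-q\}}. \tag{3}
$$

## 3 Thompson sampling with a general prior

A prior $\pi$ is any probability measure on $(0,1)$.

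> **Algorithm 1.** *Input:* $q$, a prior $\pi$, and an inverse temperature $\beta>0$.
>
> For $t=0,\dots,T-1$:
> 1. Draw $\theta$ from the measure proportional to $\theta^{\beta O_t}(1-\theta)^{\beta Z_t}\pi(d\theta)$.
> 2. Predict $1$ if $\theta>q$, and $0$ otherwise.
> 3. Observe $\gamma_{t+1}$.

Let $R_\beta(\pi,T)$ be its largest regret on a sequence of length $T$. Thompson sampling is the case $\beta=1$. We assume this case unless stated otherwise, and write $R(\pi,T)$.

Put $\lambda=\ln\frac{\theta(1-q)}{(1-\theta)q}$ and $\psi_q(\lambda)=\ln(1-q+qe^\lambda)-q\lambda$. The likelihood is proportional to $\exp(x_t\lambda-t\psi_q(\lambda))$, which motivates the following definition.

A *profile* consists of a convex function $\psi\ge0$ with $\psi(0)=0$, and nonzero measures $\nu_+$ on $[0,\infty)$ and $\nu_-$ on $(-\infty,0]$, not both concentrated at $0$. On an open set where the integrals are finite, it defines the smooth functions

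$$
F_\pm(t,x)=\int e^{x\xi-t\psi(\xi)}\,\nu_\pm(d\xi),\qquad P=\frac{F_+}{F_++F_-},\qquad L=\ln\frac{F_+}{F_-}.
$$

Let $\mathbb E_\pm$ denote expectation under the two normalized integrands, and let $m_\pm=\mathbb E_\pm\xi$. The *learning rate* is

$$\eta=\partial_xL=m_+-m_->0.$$

If $\pi$ gives mass to both $(0,q]$ and $(q,1)$, then Algorithm 1 has $P_t=P(t,x_t)$ for a profile with $\xi=\beta\lambda$ and $\psi(\xi)=\beta\psi_q(\xi/\beta)$. Any other prior predicts a constant and has linear regret, so we exclude it.

For example, two equal atoms $\lambda_-<0<\lambda_+$ with $\psi_q(\lambda_-)=\psi_q(\lambda_+)$ give $L=(\lambda_+-\lambda_-)x$. This is exponential weights over the two constant predictions.

## 4 Swapping and Spreading Lemmas

We first extend the swapping lemma of [3] to every prior. Let $m_t$ be the posterior mean of $\theta$ after $t$ bits. Let $P_t^1$ and $P_t^0$ be the values that $P_{t+1}$ takes if the next bit is $1$ or $0$. Bayes' rule gives

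$$
m_t(P_t^1-P_t)=(1-m_t)(P_t-P_t^0)=\mathrm{Cov}_t(\mathbb I\{\theta>q\},\theta)>0. \tag{4}
$$

**Lemma 1 (Swapping Lemma).** *Replacing $(\gamma_{t+1},\gamma_{t+2})=(1,0)$ by $(0,1)$ changes the regret by $(m_t-q)(P_t^1-P_t^0)$, which has the sign of $m_t-q$.*

*Proof.* Only the losses in these two rounds change. Their sum changes by $P_t-qP_t^1-(1-q)P_t^0$. By (4), $P_t=m_tP_t^1+(1-m_t)P_t^0$ and $P_t^1>P_t^0$. ∎

The exchange argument of [3] now applies.

**Theorem 2.** *For every prior, a sequence of largest regret consists of a head followed by a constant tail. In the head, $\gamma_{t+1}=0$ whenever $m_t>q$, and $\gamma_{t+1}=1$ whenever $m_t<q$.*

*Proof.* Consider the first violation of the rule, say a one played when $m_t>q$. Observing ones does not decrease the posterior mean. If this run of ones were followed by a zero, swapping that zero with the preceding one would increase the regret. The other case is symmetric. ∎

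The next lemma holds at every temperature.

**Lemma 3 (Spreading Lemma).** *For every profile, $\eta$ is nonincreasing in $t$ along each level curve of $L$. Consequently, the distance in $x$ between two level curves is nondecreasing in $t$.*

*Proof.* A level curve has speed $V=(\mathbb E_+\psi-\mathbb E_-\psi)/(m_+-m_-)$. Along it,

$$\frac{dm_+}{dt}=\mathrm{Cov}_+(\xi,V\xi-\psi).$$

This vanishes if $m_+=0$. Otherwise $V\le V^*:=\mathbb E_+\psi/m_+$, so the derivative is at most $\mathrm{Cov}_+(\xi,f)$, where $f=V^*\xi-\psi$.

The function $f$ is concave, vanishes at $0$, and has mean zero. So either $f=0$ almost surely, or there is a point $\xi_0$ with $f\ge0$ on $[0,\xi_0]$ and $f\le0$ beyond it. In the latter case, $\mathrm{Cov}_+(\xi,f)=\mathbb E_+[(\xi-\xi_0)f]\le0$.

Thus $m_+$ is nonincreasing along the curve, and by symmetry $m_-$ is nondecreasing. The distance between two level curves is $\int dL/\eta$. ∎

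## 5 Regret of the best prior

We pass to a scaling limit, prove the lower bound there, and then construct a prior that beats exponential weights.

### 5.1 Scaling limit

For priors $\pi_T$ indexed by the horizon, let $P^T(s,x)$ be the function $P$ of $\pi_T$ evaluated at $(sT,wx)$. The first lemma computes the cost of oscillating around the undecided state.

**Lemma 4.** *Let $I\subset[0,1]$ be a compact interval. Suppose that $z^T\to z$ in $C^1(I)$, that $P^T\to P$ in $C^2$ near the graph of $z$, and that $P(s,z(s))=1/2$. Let $t_1/T,t_2/T\in I$. If $|x_t-wz^T(t/T)|\le C$ for $t_1\le t\le t_2$, then*

$$
\sum_{t_1\le t<t_2}\Big(\frac12-P_t\Big)\Delta_t=\frac w2\int_{t_1/T}^{t_2/T}\partial_xP(s,z(s))\,ds+o(w).
$$

The second lemma requires no regularity or symmetry of the priors.

**Lemma 5.** *Let $c$ be continuous on $(0,1]$. Suppose that, along some sequence of horizons, $\limsup R(\pi_T,\lfloor sT\rfloor)/w\le c(s)$ for every $s\in(0,1]$. Then there is a profile with $\psi(\xi)=\xi^2/2$, finite on $(0,1)\times\mathbb R$, such that each $L(s,\cdot)$ maps $\mathbb R$ onto $\mathbb R$. Moreover, let $\eta(s,y)$ be its learning rate at time $s$ and level $L=y$. Then for $0<s<1$,*

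$$
\frac18\int_0^s\eta(u,0)\,du+\frac12\int_{\mathbb R}\frac{p(|y|)}{\eta(s,y)}\,dy\le c(s). \tag{5}
$$

*Proof sketch.* The bounds (3) force the rescaled posteriors to be tight. The adversary follows the median sequence until time $sT$, which gives the first term. It then plays a run of ones or a run of zeros, and the average of the two outcomes gives the second term. Appendix A proves Lemmas 4 and 5 in full. ∎

For this profile and $y\ge0$, define

$$
h(s,y)=\frac{\eta(s,y)+\eta(s,-y)}2,\qquad g(s,y)=\frac12\Big(\frac1{\eta(s,y)}+\frac1{\eta(s,-y)}\Big).
$$

Then $gh\ge1$, and $\partial_sg\ge0$ by Lemma 3. Inequality (5) becomes

$$
\frac18\int_0^sh(u,0)\,du+\int_0^\infty p(y)g(s,y)\,dy\le c(s). \tag{6}
$$

The key step is that $h(s,y)$ can exceed $h(s,0)$ only if the level curves are spreading at a positive rate. For a probability measure $\rho$ on $[0,\infty)$, let

$$K\rho(y)=\int_{[y,\infty)}(1-e^{y-v})\,\rho(dv).$$

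**Lemma 6.** *For every such $\rho$ and every $s\in(0,1)$,*

$$
\int h(s,v)\,\rho(dv)\le h(s,0)+2\int_0^\infty K\rho(y)\,\partial_sg(s,y)\,dy .
$$

*Proof.* Use the coordinates $(s,y)$, and let $X(s,y)$ be the position of level $y$. Then $\partial_yX=1/\eta$ and $\partial_ym_\pm=\mathrm{Var}_\pm(\xi)/\eta\ge0$. Hence

$$
\partial_sX=\frac{\mathbb E_+\xi^2-\mathbb E_-\xi^2}{2\eta}=\frac12\big(\partial_y\eta+m_++m_-\big).
$$

Differentiating in $y$ gives

$$
2\partial_s(1/\eta)=\partial_y^2\eta+\partial_ym_++\partial_ym_-\ge\partial_y^2\eta+|\partial_y\eta|.
$$

Averaging over the levels $\pm y$ gives $2\partial_sg\ge\partial_y^2h+\partial_yh$. Since $\partial_yh(s,0)=0$, integration by parts yields

$$
h(s,v)-h(s,0)=\int_0^v(1-e^{y-v})(\partial_y^2h+\partial_yh)\,dy\le2\int_0^v(1-e^{y-v})\,\partial_sg\,dy.
$$

Now integrate against $\rho$. ∎

### 5.2 Lower bound

For a constant learning rate, (6) at $s\to1$ reads $\eta/8+(\ln2)/\eta\le c$, because $\int_0^\infty p=\ln2$. This gives $c\ge\sqrt{(\ln2)/2}$. For a general profile we build up the weight $p$ gradually in time, and pay for each increment with Lemma 6. The next lemma, proved in Appendix B, shows that nearly all of the mass $\ln2=0.6931\ldots$ can be placed in this way.

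**Lemma 7.** *There are $v_1>0$ and a nondecreasing $C^1$ function $\tau:[0,v_1]\to[\frac12,1]$ with the following properties. Let*

$$k_v(y)=\tau(v)p(y)\mathbb I\{0\le y\le v\},\qquad \mu(v)=\int k_v(y)\,dy,$$

*and define the probability measure $\rho_v$ by*

$$\mu'(v)\rho_v=\tau'(v)p(y)\mathbb I\{0\le y\le v\}\,dy+\tau(v)p(v)\delta_v.$$

*Then $K\rho_v\le4k_v$ for every $v$, and $\mu(v_1)>0.692$.*

**Theorem 8.** *For every $q\in(0,1)$,*

$$\liminf_{T\to\infty}\ \inf_\pi\frac{R(\pi,T)}{\sqrt{q(1-q)T}}>0.5882.$$

*Proof.* Let $c$ be the left-hand side, which we may assume finite. Since $R(\pi,\cdot)$ is nondecreasing, Lemma 5 applies to a sequence of nearly optimal priors with $c(s)\equiv c$.

Fix $0<s_0<s_1<1$ and put $\kappa=\mu(v_1)/(s_1-s_0)$. Define $v=v(s)$ by $\mu(v)=\kappa(s-s_0)$, and let $G(s)=\int k_{v(s)}(y)g(s,y)\,dy$. Using $\partial_sg\ge0$ and Lemmas 6 and 7,

$$
\begin{aligned}
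G'(s)&=\kappa\int g\,d\rho_v+\int k_v\,\partial_sg\,dy\\
&\ge\int\Big(\kappa g+\frac h8\Big)d\rho_v-\frac{h(s,0)}8\\
&\ge\sqrt{\frac\kappa2}-\frac{h(s,0)}8.
\end{aligned}
$$

The last step uses $gh\ge1$.

We have $G(s_0)=0$ and $G(s_1)\le\int_0^\infty p(y)g(s_1,y)\,dy$. Integrating over $[s_0,s_1]$ and applying (6) gives

$$c\ge\sqrt{\mu(v_1)(s_1-s_0)/2}.$$

Letting $s_0\to0$ and $s_1\to1$, we obtain $c\ge\sqrt{0.346}>0.5882$. ∎

### 5.3 Upper bound

Theorem 8 might suggest that the two-point prior is optimal. However, adding distant atoms of mass $\varepsilon$ costs $O(\varepsilon)$ in the head of a worst-case sequence and saves order $\sqrt\varepsilon$ in its tail.

**Theorem 9.** *There is an absolute constant $c_0<\sqrt{(\ln2)/2}$ such that, for every $q\in(0,1)$, some priors $\pi_T$ with four atoms satisfy*

$$R(\pi_T,T)\le(c_0+o(1))\sqrt{q(1-q)T}.$$

*Proof.* Let $a=\sqrt{2\ln2}$ and $0<\varepsilon\le1$. Give weight $1$ to each of $\lambda=\pm a/w$ and weight $\varepsilon$ to each of $\lambda=\pm5a/w$, and normalize.

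For bounded $\xi$ we have $T\psi_q(\xi/w)=\xi^2/2+O(1/w)$. So $P^T$ converges with all derivatives, locally uniformly on $[0,1]\times\mathbb R$, to the function $P$ with log-odds

$$
L(s,x)=2ax+\ln\frac{1+\varepsilon_se^{4ax}}{1+\varepsilon_se^{-4ax}},\qquad \varepsilon_s=2^{-24s}\varepsilon .
$$

Take sequences of largest regret, which have the form given by Theorem 2. Passing to a subsequence, suppose that their heads have length $(s+o(1))T$.

**The head.** On the support of the prior, $\theta-q=\sigma^2\lambda+O(w^{-2})$. Hence

$$w(m_t-q)=\sigma^2M(t/T,x_t/w)+O(1/w),$$

where $M$ is the mean of $\xi=w\lambda$ under the limiting posterior. The function $M$ is odd and increasing in $x$, with slope at least $a^2$ at $x=0$. So $m_t-q$ has the sign of $x_t$ once $|x_t|$ exceeds a constant, and the head keeps $x_t=O(1)$.

Lemma 4 therefore applies with $z^T=0$. Since $\partial_xP(u,0)\le a/2+2a\varepsilon$, the head contributes at most $(a/4+a\varepsilon+o(1))w$ to (1).

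**The tail.** Suppose that the tail consists of ones; the other case is symmetric. Together with $|x_T|/2$, it contributes $\sum(1-P_t)\Delta_t+O(1)$, where the sum is over the tail. We have $1-P^T(u,x)\le Ce^{-2ax}$ uniformly for $u\in[0,1]$ and $x\ge0$. By dominated convergence, the contribution is at most

$$w\int_0^\infty p(L(s,x))\,dx+o(w).$$

For $x\ge0$ we have $L\ge2ax$. Define $x_*$ by $\varepsilon_se^{4ax_*}=3$. For $x\ge x_*$ we have $L\ge2ax+\ln2$, and hence $p(L)\le\frac23p(2ax)$. Since $p(2ax)\ge\frac12e^{-2ax}$,

$$
\int_0^\infty p(L)\,dx\le\frac{\ln2}{2a}-\frac16\int_{x_*}^\infty e^{-2ax}dx=\frac a4-\frac{\sqrt{\varepsilon_s/3}}{12a}.
$$

Adding the two parts gives the constant

$$c_0=\frac a2+a\varepsilon-\frac{2^{-12}\sqrt{\varepsilon/3}}{12a}.$$

For small $\varepsilon$ this is less than $a/2=\sqrt{(\ln2)/2}$. ∎

### 5.4 Priors that do not depend on the horizon

The same inequalities show that no fixed prior improves on the uniform prior's constant $\sqrt{2/\pi}$ by $7\%$.

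**Theorem 10.** *For every $q\in(0,1)$ and every prior $\pi$,*

$$\limsup_{T\to\infty}\frac{R(\pi,T)}{\sqrt{q(1-q)T}}>0.748.$$

*For the uniform prior, the left-hand side is at most $\sqrt{2/\pi}$.*

*Proof.* Let $c$ be the limit superior, assumed finite. Then (6) holds with $c(s)=c\sqrt s$. Take $\rho(dy)=e^{-y}dy$, so that $K\rho(y)=e^{-y}/2$. Integrating Lemma 6 in time and using $g>0$,

$$
\int_0^s\!\!\int_0^\infty e^{-y}h(u,y)\,dy\,du\le\int_0^sh(u,0)\,du+\int_0^\infty e^{-y}g(s,y)\,dy.
$$

Substituting into (6),

$$
c\sqrt s\ge\int_0^\infty\Big[\frac{e^{-y}}8\int_0^sh(u,y)\,du+\Big(p(y)-\frac{e^{-y}}8\Big)g(s,y)\Big]dy.
$$

Multiply by $s^{-3/2}$ and integrate over $[\delta,1]$. After exchanging the order of integration, $h(s,y)$ has coefficient $\frac14e^{-y}(s^{-1/2}-1)$ for $s\ge\delta$. Since $gh\ge1$, the AM–GM inequality gives

$$
c\ln\frac1\delta\ge\int_\delta^1\frac{\sqrt{1-\sqrt s}}{s}\,ds\int_0^\infty\sqrt{e^{-y}\Big(p(y)-\frac{e^{-y}}8\Big)}\,dy.
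$$

Let $\delta\to0$ and substitute $r=1+e^{-y}$. Then

$$
c\ge\int_1^2\sqrt{\frac1r-\frac18}\,dr=\frac1{\sqrt8}\Big[\sqrt{r(8-r)}+8\arcsin\sqrt{r/8}\Big]_1^2=0.7481\ldots
$$

For the uniform prior, let $B_t\sim\mathrm{Bin}(t,q)$ and $\Psi_t(k)=\mathbb E\max\{k-B_t,0\}$. The Beta–Binomial identity gives $P_t=\Pr(B_{t+1}\le O_t)$. Checking the two values of $\gamma_{t+1}$ gives

$$
\Psi_{t+1}(O_{t+1})-\Psi_t(O_t)=P_t\Delta_t+\sigma^2\Pr(B_t=O_t).
$$

By Jensen's inequality, $\Psi_T(O_T)\ge\max\{x_T,0\}$. So (1) is at most $\sigma^2\sum_{t<T}\max_k\Pr(B_t=k)$. By the local limit theorem, this is $(\sqrt{2/\pi}+o(1))w$. ∎

## 6 Regret of the best prior for a general temperature

Lemma 6 uses $\beta=1$, but Lemma 3 does not. It turns out that Lemma 3 alone determines what tempering can achieve.

**Theorem 11.** *For every $q\in(0,1)$,*

$$\lim_{T\to\infty}\ \inf_{\pi,\beta}\frac{R_\beta(\pi,T)}{\sqrt{q(1-q)T}}=\frac12.$$

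*Proof sketch.* For the upper bound, take a Laplace prior on $\lambda$ and let $\beta\to\infty$. The algorithm converges to a clipped linear rule with regret $w/2+O(1)$.

For the lower bound, the adversary holds the learner at a level of confidence that moves slowly from $1/2$ towards $0$ or $1$. Where the level curves are close together, it gains by oscillating. Where they are far apart, it gains by crossing them. By Lemma 3 the curves never move back together, so the learner cannot recover the second gain. Appendix C gives the full proof. ∎

## A Scaling limit proofs (Section 5.1)

### A.1 Proof of Lemma 4

Put $d_t=x_t-wz^T(t/T)$. This sequence is bounded, and $\Delta_t=d_{t+1}-d_t+O(1/w)$. Taylor expansion around the curve gives

$$\frac12-P_t=a_t-\frac{b_td_t}w+O(w^{-2}),$$

where $a_t$ and $b_t$ are the values of $\frac12-P^T$ and $\partial_xP^T$ at $(t/T,z^T(t/T))$. Both sequences are bounded and have bounded total variation, and $a_t=o(1)$ uniformly. Summation by parts gives $\sum a_t\Delta_t=o(w)$.

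By (2),

$$
-2d_t\Delta_t=\sigma^2+(1-2q)(d_{t+1}-d_t)-(d_{t+1}^2-d_t^2)+O(1/w).
$$

When summed against $b_t$, the two differences contribute $O(1)$, again by summation by parts. The sum in the lemma is therefore $\frac{\sigma^2}{2w}\sum b_t+o(w)$. Since $\sigma^2/w=w/T$, this is the stated Riemann sum. ∎

### A.2 Proof of Lemma 5

**Tightness.** Consider the median sequence of $\pi_T$, and put $e_t=|P_t-\frac12|$. The covariance in (4) equals

$$(1-P_t)\,\mathbb E_t\max\{\theta-q,0\}+P_t\,\mathbb E_t\max\{q-\theta,0\},$$

which is at least $(\frac12-e_t)\mathbb E_t|\theta-q|$. By (4) it is at most $|P_{t+1}-P_t|\le e_t+e_{t+1}$. Hence $\mathbb E_t|\theta-q|\le4e_t+2e_{t+1}$, and (3) gives

$$\sum_{t<T}\mathbb E_t|\theta-q|=O(w).$$

Fix $\delta\in(0,\frac12)$. At some time $t\le\delta T$ we then have $\mathbb E_t|\theta-q|=O(1/(\delta w))$. Let $Q_T$ be the posterior law of $\xi=w\lambda$ at this time. It gives mass at least $1/2$ to a bounded interval independent of $T$. Also, $x_t/w$ is bounded by (3).

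**Convergence.** Let $\psi_T(\xi)=T\psi_q(\xi/w)$, which tends to $\xi^2/2$ locally uniformly. Let $F_\pm^T(s,x)$ be the rescaled functions $F_\pm$, normalized so that their sum at $(1,0)$ is one. Then

$$
F^T_\pm(s,x)=\frac1{N_T}\int_\pm\exp\big((x-x_t/w)\xi-(s-t/T)\psi_T(\xi)\big)\,Q_T(d\xi),
$$

where the integrals are over $\xi>0$ and $\xi\le0$ respectively. The normalizer $N_T$ is bounded away from zero.

By convexity, for any fixed $A$ and all large $T$, we have $\psi_T(\xi)\ge A|\xi|/3$ whenever $|\xi|\ge A$. For $s\ge2\delta$ and bounded $x$, a large $A$ therefore makes the integrand at most $e^{-\delta\psi_T(\xi)/2}$ on $|\xi|\ge A$. So the tails of these integrals are uniformly small, even after inserting a fixed polynomial in $\xi$ and $\psi_T$.

In particular, along a subsequence, the two measures whose masses are $F^T_\pm(1,0)$ converge weakly. Their limits are supported on $[0,\infty)$ and $(-\infty,0]$. Multiply the limits by $e^{\xi^2/2}$ to define $\nu_\pm$. Since $\delta$ was arbitrary, $F^T_\pm\to F_\pm$ with all derivatives, locally uniformly for $s>0$. As $F_++F_->0$, the same holds for $P^T\to P$.

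**The tail.** Fix $s\in(0,1)$ and stop the median sequence at time $\lfloor sT\rfloor$. Let $H_T\ge0$ be its sum $\sum(\frac12-P_t)\Delta_t$. Along a further subsequence, its position divided by $w$ tends to some $\bar x$.

For $M>|\bar x|$, continue either with ones until the position reaches $Mw$, or with zeros until it reaches $-Mw$. Both continuations take $O(w)=o(T)$ steps. By (1), the two regrets divided by $w$ are, up to $o(1)$,

$$
\frac{H_T}w+\frac{\bar x}2+\int_{\bar x}^M(1-P(s,x))\,dx
\qquad\text{and}\qquad
\frac{H_T}w-\frac{\bar x}2+\int_{-M}^{\bar x}P(s,x)\,dx.
$$

Average them, use the continuity of $c$, and let $M\to\infty$. This gives

$$
\liminf\frac{H_T}w+\frac12\int_{\bar x}^\infty(1-P)\,dx+\frac12\int_{-\infty}^{\bar x}P\,dx\le c(s). \tag{7}
$$

Since $P(s,\cdot)$ is nondecreasing, it must tend to $0$ and $1$ at the two ends of the line. Thus $\nu_\pm$ are nonzero and not both concentrated at $0$, and $L(s,\cdot)$ is onto. The two integrals in (7) add up to at least

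$$\int\min\{P,1-P\}\,dx=\int\frac{p(|y|)}{\eta(s,y)}\,dy.$$

**The head.** Fix $s_0\in(0,s)$. By the implicit function theorem, the curves $z^T$ on which $P^T=1/2$ converge in $C^1([s_0,s])$ to the curve $z$ on which $P=1/2$.

The point $wz^T(t/T)$ moves by $o(1)$ per round, and the median sequence always steps towards it. Starting at time $s_0T$, the sequence comes within distance $2$ of this point in $O(w)$ rounds and then stays that close.

Apply Lemma 4 and discard the earlier terms, which are nonnegative. Since $\partial_xP=\eta/4$ on the curve $z$,

$$\liminf \frac{H_T}w\ge\frac18\int_{s_0}^s\eta(u,0)\,du.$$

Letting $s_0\to0$ and substituting into (7) proves (5). ∎

## B Proof of Lemma 7

Let $S(v)=\int_0^vp=\ln\frac2{1+e^{-v}}$. For $v\le\ln5$, set $\mu=S/2$. Beyond $\ln5$, continue along the tangent line:

$$
\mu(v)=\frac{v+b}{12},\qquad b=6\ln\frac53-\ln5=1.4555\ldots
$$

Set $\tau=\mu/S$, so that $\tau=\frac12$ on $[0,\ln5]$. The function $\mu'S-\mu p$ vanishes at $\ln5$ and has derivative $-\mu p'>0$ afterwards. Hence $\tau$ is $C^1$ and nondecreasing.

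Let $v_1$ solve $\tau(v_1)=1$. Since $\mu(6.8)<0.688$ and $S(6.8)>0.692$, we have $v_1>6.8$ and $\mu(v_1)=S(v_1)>0.692$.

It remains to check $K\rho_v\le4k_v$. Both sides vanish for $y>v$. For $y\le v$, with $\alpha=\tau'(v)/\tau(v)\ge0$, the claim is

$$
\alpha\int_y^v(1-e^{y-u})\frac{p(u)}{p(y)}\,du+(1-e^{y-v})\frac{p(v)}{p(y)}\le4\mu'(v). \tag{8}
$$

**Case 1: $v\le\ln5$.** Here $\alpha=0$ and $\mu'=p(v)/2$. So (8) follows from $(1+e^y)(1-e^y/5)\le9/5<2$.

**Case 2: $v>\ln5$.** Here $4\mu'=1/3$. Put $r=p(v)/p(y)$ and $z=e^{-v}<1/5$. We use the identity

$$1-\frac{p(u)}{p(y)}=(1-e^{y-u})(1-p(u)).$$

Substituting $\zeta=p(u)/p(y)$, the integral in (8) becomes

$$
\int_r^1\frac{1-\zeta}{(1-\zeta p(y))^2}\,d\zeta\le\int_r^1\frac{1-\zeta}{(1-\zeta/2)^2}\,d\zeta\le0.8(1-r).
$$

The last step holds because the integrand is decreasing and its mean on $[0,1]$ is $4\ln2-2<0.8$. The left-hand side of (8) is therefore at most

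$$
(1-r)\big(0.8\alpha+(1+z)r\big)\le\frac{(1+z+0.8\alpha)^2}{4(1+z)}.
$$

By concavity, $\sqrt{4(1+z)/3}\ge1.154+0.55z$ on $[0,\frac15]$. So it suffices to show that $0.8\alpha\le0.154-0.45z$.

Since $(1+z)\ln\frac2{1+z}\le\ln2$,

$$\alpha=\frac1{v+b}-\frac{p(v)}{S(v)}\le\frac1{v+1.45}-1.44z.$$

It is thus enough that

$$f(v):=(v+1.45)(0.154+0.7e^{-v})\ge0.8.$$

For $v\ge3.8$ this follows from $5.25\times0.154>0.8$. On $[\ln5,3.8]$ the function $f$ is convex, with $f(2.5)>0.835$ and $|f'(2.5)|<0.016$. Its tangent at $2.5$ gives $f>0.81$ on this interval. ∎

## C Proof for a general temperature (Theorem 11)

### C.1 Upper bound

Give $\lambda$ the prior density proportional to $e^{-\beta w|\lambda|}$. Fix $T$ and let $\beta\to\infty$. Since $\beta\psi_q(\xi/\beta)$ decreases to $0$, monotone convergence gives $F_\pm(t,x)\to1/(w\mp x)$, up to a common factor. The limit is infinite when the denominator is not positive.

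There are finitely many histories, so the worst-case regret converges to that of the rule

$$P(x)=\min\Big\{1,\max\Big\{0,\frac12+\frac x{2w}\Big\}\Big\}.$$

Let $\Phi(x)=\int_{-\infty}^xP$. Then $\Phi(x)\ge\max\{x,0\}$, $\Phi(0)=w/4$, and

$$\Phi(x_{t+1})-\Phi(x_t)-P_t\Delta_t\le\frac{\Delta_t^2}{4w}.$$

The left-hand side vanishes when $|x_t|\ge w+1$. Up to the last round with $|x_t|<w+1$, identity (2) gives $\sum\Delta_t^2\le w^2+w+2$. By (1), the regret is at most $w/2+O(1)$.

### C.2 Lower bound

Let $R=R_\beta(\pi,T)$. We may assume that $R\le w$. Fix an integer $J\ge3$ and put $\delta=1/(2J)$. Implied constants below depend only on $q$ and $J$.

**Level curves.** The function $P$ increases with the number of ones and decreases with the number of zeros. So a level curve moves by an amount in $[-q,1-q]$ in each round.

On the all-ones sequence, $t(1-q)(1-P_t)\le R$. On the all-zeros sequence, $tqP_t\le R$. Hence every level $P\in[\delta,1-\delta]$ is attained at all times after some $t_*=O(w)$.

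For $1\le j<J$ and $t\ge t_*$, let $W_j(t)$ be the length of the set

$$\{x:(j-1)\delta\le|P(t,x)-\tfrac12|\le j\delta\}.$$

By Lemma 3, $W_j$ is nondecreasing.

**Two sequences.** We use $J-1$ phases. Phase $j$ has $T_j=\lfloor2T(J-j)/J^2\rfloor$ rounds and ends at time $t_j\le T$. Draw $u_j$ uniformly from $[\frac12+(j-1)\delta,\frac12+j\delta]$, and set $u_J=1$.

In phase $j$, the sequence $\Gamma^+$ plays a one if and only if $P_t<u_j$. The sequence $\Gamma^-$ plays a one if and only if $P_t<1-u_j$. Superscripts $\pm$ indicate the sequence.

In (1), bound $\max\{x,0\}$ from below by $x$ for $\Gamma^+$ and by $0$ for $\Gamma^-$. Adding the two bounds and summing by parts gives

$$
2R\ge\sum_j\sum_{t\in\text{phase }j}\Big[(u_j-P_t^+)\Delta_t^++(1-u_j-P_t^-)\Delta_t^-\Big]+\sum_j(u_{j+1}-u_j)(x^+_{t_j}-x^-_{t_j}). \tag{9}
$$

Both terms in the bracket are nonnegative.

**The first sum.** At time $t$, the prediction probability has $t+1$ possible values, and this set does not depend on the $u_j$. For $t\ge t_*$ in phase $j$, these values cut the ranges of $u_j$ and $1-u_j$ into at most $N_j:=W_j(t_j)+4$ intervals, of total length $2\delta$.

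If a threshold $u$ lies in such an interval $(a,b)$, its term in the bracket is at least $\min\{(1-q)(u-a),q(b-u)\}$. The integral of this function over $(a,b)$ is $\sigma^2(b-a)^2/2$. By Cauchy–Schwarz, the bracket has expectation at least

$$\frac{\sigma^2}{2\delta}\cdot\frac{(2\delta)^2}{N_j}=\frac{2\sigma^2\delta}{N_j}.$$

For large $T$, phase $j$ contains at least $2T(J-j-1)/J^2$ such rounds.

**The second sum.** The walk of $\Gamma^+$ never goes below that of the median sequence. Indeed, their difference is an integer that changes by at most one per round, and at a common position $\Gamma^+$ plays a one whenever the median sequence does. So $x_t^+\ge-2R$ by (3).

Applying the summation by parts in (9) to a prefix of $\Gamma^+$ now gives $R\ge-R+\delta x_t^+$ whenever $x_t^+\ge0$. Thus $|x_t^+|=O(w)$, and every constant run of $\Gamma^+$ has length $O(w)$.

It follows that $\Gamma^+$ plays a zero in phase $j$ at some time after $t_*$. At that time it is at or above the level curve $P=u_j$. By the bound on the speed of the curve, it stays at most $1$ below the curve for the rest of the phase. Symmetrically, $\Gamma^-$ ends the phase at most $1$ above the curve $P=1-u_j$. Therefore

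$$x^+_{t_j}-x^-_{t_j}\ge\sum_{i<j}W_i(t_j)-2\ge\sum_{i<j}W_i(t_i)-2.$$

Since $1-u_{i+1}\ge(J-i-1)\delta$, the second sum in (9) is at least $\sum_i(J-i-1)\delta N_i-O(1)$.

**Conclusion.** Take expectations in (9) and apply the AM–GM inequality:

$$
2R\ge\sum_{j=1}^{J-1}(J-j-1)\,\delta\Big(\frac{4w^2}{J^2N_j}+N_j\Big)-O(1)\ge\frac{(J-1)(J-2)}{J^2}\,w-O(1).
$$

This bound is uniform in $\pi$ and $\beta$. Let $T\to\infty$ and then $J\to\infty$. ∎
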